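# A SHARP SPARSITY THRESHOLD FOR POLYNOMIAL OFDM PILOTS OF SMALL WINDING NUMBER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Applebaum, Bajwa, Calderbank, Haupt and Nowak proposed placing OFDM pilots at the values $Q(1),\dots,Q(M)$ of a polynomial of fixed degree $R\ge2$ modulo a prime $N$, where $N^{1/R}\le M\le N$. We ask how many channel taps these pilots can actually resolve. The answer is governed by a *winding number* $W\ge M^R/N$, which measures how often $Q$ wraps around the band after the best relabeling of the tones. Suppose that $W\le M^{1/4}$ if $R=2$, or $W\le M^{1/(2R^2)}$ if $R\ge3$. Then $\ell_1$ methods recover every channel with at most $WM^{-\epsilon}$ taps, with noise amplification $M^{o(1)}$. If the channel length is at least a fixed fraction of $N$, then at $WM^{\epsilon}$ taps every estimator amplifies worst-case noise by a power of $M$. For the pilots $m^R$ in this range, the restricted isometry property holds only up to order $W^{1/(R-1)}M^{o(1)}$, and coherence certifies only $W^{1/R}M^{o(1)}$. Both exponents are exact.

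***Index Terms***: Channel estimation, compressed sensing, polynomial pilots, restricted isometry, Weyl sums

## 1. INTRODUCTION

A pilot pattern for an orthogonal frequency-division multiplexing (OFDM) system is judged by how many tones it occupies and by how rich a channel it can identify. For sparse channels, the second quantity is the largest number of taps that can be recovered stably, wherever those taps lie.

Building on [2], Applebaum et al. [1] proposed a simple deterministic family. The pilots are the residues $Q(m)\bmod N$, $1\le m\le M$, of a polynomial of degree $R$, and each receives power proportional to its multiplicity. Put $K=M^R/N$. Using Weyl's inequality and Geršgorin's theorem, they proved the restricted isometry property (RIP) of order about $K^{1/2^{R-1}}$ for $1\le K\le M$. They left open whether performance depends strongly on the choice of polynomial. Li and Nakos [3, Th. 2.11] later obtained the same exponent for these matrices. Sharper Weyl sum estimates [4, 5] raise it to $1/R$ for small $K$, which is the limit of any argument based on coherence alone.

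These results are all sufficient conditions. Here we ask where recovery from polynomial pilots really breaks down. We attach to each polynomial a winding number $W\ge K$. When $W$ is at most an explicit power of $M$ and the channel length $L$ is at least a fixed fraction of $N$, we show that the threshold for stable recovery is $W$, up to factors $M^{o(1)}$. "Stable" means that worst-case noise is amplified by at most $M^{o(1)}$. For $K$ and $L$ in this range, the sparsity guaranteed for *all* polynomials of degree $R$ is therefore as follows, again up to $M^{o(1)}$.

| Criterion | Sparsity | Status |
|---|---|---|
| Guarantees in [1–3] | $K^{1/2^{R-1}}$ | sufficient |
| Inverse coherence | $K^{1/R}$ | exact, by [4, 5] |
| RIP | $K^{1/(R-1)}$ | exact, this paper |
| Stable recovery | $K$ | exact, this paper |

Thus quadratic pilots have an RIP order that is the square of what their worst-case coherence suggests. In higher degrees, recovery continues well after the RIP has failed.

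Regarding other work, our aim is to analyze this family, and we claim no record for the number of measurements. A derandomized selection of Fourier rows achieves sparsity $S$ with $O(S^2\log N)$ rows [3]. Explicit matrices of other kinds pass the square-root bottleneck [6, 7]. Gaps between the RIP and recovery are known for random matrices [8]. We know of no earlier uniform guarantee beyond coherence for polynomial pilots in our range, and of no matching converse.

The closest method is that of Kümmerle and Mixon [7]. They bound small Gram entries by Geršgorin's theorem, treat large entries as a sparse graph, and obtain lower bounds from a single row of the Gram matrix. We use the same division. Our graph is locally a variant of the $k$-Farey graphs of [9]. To go beyond the RIP we use a signed weight modeled on Heath-Brown's approximation to the primes [10]. The converse uses the $q$-van der Corput method of Heath-Brown and Graham–Ringrose [11], together with a theorem of Fouvry, Kowalski and Michel [12].

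## 2. SYSTEM MODEL

Throughout, $R\ge2$ is fixed, $N$ is prime, and
$$N^{1/R}\le M\le N,\qquad 2\le L\le N .$$
Let $Q(m)=a_1m+\dots+a_Rm^R$ have integer coefficients, with $N\nmid a_R$. Write $e(y)=\exp(2\pi\sqrt{-1}\,y)$.

With the pilots and powers of [1, Procedure 1], the normalized training observation of a channel $h\in\mathbb C^L$ is $y=\Psi h+w$, where $w$ is noise. The matrix $\Psi$ has one row for each pilot $n$. Its entries are $\sqrt{C_n/M}\,e(-n\ell/N)$ for $0\le\ell<L$, where $C_n$ is the multiplicity of $n$. Hence
$$\|\Psi v\|_2^2=\frac1M\sum_{m=1}^M|\widehat v(m)|^2,\qquad \widehat v(m)=\sum_\ell v_\ell\, e(-\ell Q(m)/N). \tag{1}$$
The Gram matrix has entries $g(\ell-\ell')$, where
$$g(t)=\frac1M\sum_{m=1}^Me(tQ(m)/N).$$

In all results $M$ is sufficiently large in terms of $R$ and the fixed parameters $\epsilon,\gamma$ that appear. Constants in $\ll$ and $O(\cdot)$ may depend on these parameters, but never on $Q$, $N$ or $L$. We write $A\lesssim B$ if $A\ll_{\epsilon'} M^{\epsilon'}B$ for every $\epsilon'>0$. The symbol $\mathbb E$ denotes the mean of a periodic function over a period, and $\|y\|_{\mathbb T}$ is the distance from $y$ to $\mathbb Z$.

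## 3. BACKGROUND

The restricted isometry constant $\delta_S$ is the maximum of $\big|\|\Psi v\|_2^2-1\big|$ over unit vectors with at most $S$ nonzero entries. The coherence is $\mu=\max_{0<t<L}|g(t)|$, and Geršgorin's theorem gives $\delta_S\le(S-1)\mu$.

We use the divisor bound $\tau(n)\ll_{\epsilon'} n^{\epsilon'}$. We also use Weil's bound $|\mathbb E\,e(f(m)/p)|\le(R-1)p^{-1/2}$, valid for primes $p>R$ and polynomials $f$ of degree at most $R$ that are nonconstant modulo $p$. Put $J=2R(R-1)$.

**Lemma 3.1** (Baker [4, Th. 3], [5, Th. 4]). *Let $\epsilon'>0$, and let $n_0$ be large in terms of $R,\epsilon'$. Suppose that*
$$\Big|\sum_{n=1}^{n_0}e(\alpha_1n+\dots+\alpha_Rn^R)\Big|\ge\eta n_0,\qquad \eta>n_0^{-1/J+\epsilon'} .$$
*Then some positive integer $q\le \eta^{-R}n_0^{\epsilon'}$ satisfies $\|q\alpha_i\|_{\mathbb T}\le\eta^{-R}n_0^{\epsilon'-i}$ for $1\le i\le R$.*

The next result is needed only for the converse. Here $\|\cdot\|_{\mathcal U^r}$ is the Gowers norm on $\mathbb F_p$.

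**Lemma 3.2** ([12, Th. 4.1]). *Let $p>r\ge1$. Let $\mathcal F$ be an arithmetically semisimple middle-extension sheaf on $\mathbb A^1/\mathbb F_p$, pointwise pure of weight $0$, with conductor $c$. Suppose that $\mathcal F$ geometrically contains no Artin–Schreier sheaf $\mathcal L_{\psi(f)}$ with $\deg f<r$, the trivial sheaf included. Then its trace function has $\mathcal U^r$ norm at most $(5c)^{r+1}p^{-2^{-r}}$.*

## 4. THE WINDING NUMBER

Multiplying all tone indices by a nonzero residue $t$ permutes the $N$ possible delays. We measure how fast the pilots move around the band for the choice of $t$ that makes them slowest.

**Definition 4.1.** *The winding number of $Q$ on $\{1,\dots,M\}$ is*
$$W=\min_{t\not\equiv0\ (\mathrm{mod}\ N)}\|t\|_Q,\qquad \|t\|_Q=\max_{1\le i\le R}M^i\,\|ta_i/N\|_{\mathbb T}.$$

The term $i=R$ shows that $W\ge K=M^R/N\ge1$, with $W=K$ for $Q(m)=m^R$.

Fix a minimizer $t_0$, let $b_i$ be the residue of $t_0a_i$ of least absolute value, and put
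$$P(m)=\sum_{i=1}^Rb_im^i,\qquad \phi(y)=P(My)/N .$$
Then $P\equiv t_0Q\pmod N$ and $b_R\ne0$. The largest coefficient of $\phi$ has modulus $W$, so the curve $e(\phi(y))$, $0\le y\le1$, has length of order $W$. Moreover $\gcd(b_1,\dots,b_R)=1$, since dividing $t_0$ modulo $N$ by a common factor would decrease $\|t_0\|_Q$.

## 5. MAIN RESULTS

Let $\theta_2=1/4$, and let $\theta_R=1/(2R^2)$ for $R\ge3$. The three theorems below hold under the assumptions of Section 2 and are proved in the appendix.

**Theorem 5.1** (Restricted isometry). *For every $\epsilon>0$ and all $S\ge1$,*
$$\delta_S\le M^\epsilon\left(S^{1-1/R}\,W^{-1/R}+S\,M^{-1/J}\right).$$

The next theorem gives a one-sided inequality at larger sparsity, for the same pilots and powers.

**Theorem 5.2** (Stability below $W$). *Let $\epsilon>0$, and let $S$ be an integer with $1\le S\le M^{-\epsilon}\min\{W,M^{\theta_R}\}$. Then*
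$$\|v\|_2^2\le\kappa\,\|\Psi v\|_2^2+\frac{\|v\|_1^2}{16S}\qquad\text{for all }v\in\mathbb C^L, \tag{2}$$
*where $\kappa=2$ if $R=2$, and $\kappa\lesssim1$ if $R\ge3$.*

**Theorem 5.3** (Instability above $W$). *Let $0<\epsilon\le1/10$ and $0<\gamma\le1$. Suppose that $L\ge\gamma N$ and $W\le M^{1/4}$. Then there is $v\in\mathbb C^L$ with at most $WM^\epsilon$ nonzero entries, one of which equals $1$, such that*
$$\|\Psi v\|_2^2\le M^{-c}.$$
*The other entries of $v$ have total energy at most $M^{-c}$. Here $c>0$ depends only on $\epsilon$.*

Inequality (2) yields estimation guarantees by the usual restricted eigenvalue argument [13]. Let $h_S$ denote a best $S$-term approximation of $h$.

**Corollary 5.4.** *Take $S$ and $\kappa$ as in Theorem 5.2.*

*(a) If $h$ is $S$-sparse and $\|w\|_2\le\xi$, every minimizer $\tilde h$ of $\|v\|_1$ subject to $\|y-\Psi v\|_2\le\xi$ satisfies $\|\tilde h-h\|_2^2\le6\kappa\xi^2$.*

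*(b) Let $w$ be white circular Gaussian noise of variance $1/\mathsf{SNR}$, and put $\lambda^2=2\log L/\mathsf{SNR}$. Let $\tilde h$ be the Dantzig selector, which minimizes $\|v\|_1$ subject to $\|\Psi^H(y-\Psi v)\|_\infty\le\lambda$. With probability at least $1-1/L$,*
$$\|\tilde h-h\|_2^2\ll\kappa^2\,\frac{S\log L}{\mathsf{SNR}}+\frac{\|h-h_S\|_1^2}{S}.$$

*Proof.* Put $\Delta=\tilde h-h$ and $r=\|h-h_S\|_1$. If $h$ is feasible, then $\|\tilde h\|_1\le\|h\|_1$, and so $\|\Delta\|_1\le2\sqrt S\|\Delta\|_2+2r$.

In (a), $r=0$ and $\|\Psi\Delta\|_2\le2\xi$, so (2) gives $\frac34\|\Delta\|_2^2\le4\kappa\xi^2$.

In (b), a union bound shows that $h$ is feasible with the stated probability. Then $\|\Psi\Delta\|_2^2\le2\lambda\|\Delta\|_1$, and (2) gives
$$\tfrac12\|\Delta\|_2^2\le4\kappa\lambda\big(\sqrt S\|\Delta\|_2+r\big)+r^2/(2S).$$
The claim follows from the arithmetic–geometric mean inequality. ∎

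## 6. EXAMPLES AND DISCUSSION

The monomial shows that the RIP order and coherence bound supplied by Theorem 5.1 cannot be improved in our range.

**Proposition 6.1.** *Let $Q(m)=m^R$. If $S\le\min\{L,N/6\}$, then*
$$1+\delta_S\ge\tfrac1{20}S^{1-1/R}W^{-1/R}.$$
*If $W\le M^{1/4}$ and $W$ exceeds a constant depending on $R$, then $\mu\gg W^{-1/R}$.*

*Proof.* Let $v$ equal $S^{-1/2}$ on the first $S$ taps and zero elsewhere. If $m^R\le N/(6S)$, every exponential occurring in $\widehat v(m)$ has real part at least $1/2$, so $|\widehat v(m)|^2\ge S/4$. There are at least $\frac12M(6SW)^{-1/R}$ such $m$, which proves the first claim.

For the second, $g(1)=\int_0^1e(Wy^R)\,dy+O(W/M)$. The modulus of the integral is asymptotic to $\Gamma(1+1/R)(2\pi W)^{-1/R}$. ∎

Since $W\ge K$ and $\mu=\delta_2$, these results establish the table in Section 1 for $K\le M^{\theta_R}$ and $L\ge\gamma N$.

Consider next the compressible channels of [1], whose $i$th largest tap has modulus at most $Bi^{-\alpha-1/2}$. Assume that $\alpha>1/2$ and $B^2\mathsf{SNR}\ge1$, and put $S=\lceil(B^2\mathsf{SNR})^{1/(2\alpha+1)}\rceil$. If $S\le M^{-\epsilon}\min\{K,M^{\theta_R}\}$, Corollary 5.4(b) gives, for every polynomial,
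$$\|\tilde h-h\|_2^2\ll_\alpha\kappa^2B^{2/(2\alpha+1)}\,\mathsf{SNR}^{-2\alpha/(2\alpha+1)}\log L .$$
This is the error bound of [1], apart from the factor $\kappa^2$. Within this range it needs about $(SN)^{1/R}$ evaluation points, whereas coherence requires about $SN^{1/R}$.

The coefficients of $Q$ can matter greatly. Take $M=\lceil\sqrt N\rceil$ and $Q(m)=m^2+\lfloor M^{1+\beta}\rfloor m$, with $0\le\beta\le1/4$. Considering $|t|\le M^\beta$ and $|t|>M^\beta$ separately gives $W\asymp M^\beta$. For $L\ge\gamma N$, changing only the linear coefficient therefore moves the threshold from $M^{o(1)}$ to $M^{1/4+o(1)}$.

Finally, Theorem 5.3 says that many weak taps of negligible total energy can imitate one strong tap. The channels $0$ and $v$ become indistinguishable under a perturbation of norm $M^{-c/2}$, so no estimator satisfies a bound like Corollary 5.4(a) at that sparsity. This concerns worst-case conditioning. It does not assert failure of noiseless recovery, or a breakdown of total mean squared error under Gaussian noise. It is also consistent with the simulations in [1], which use random channels.

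## 7. CONCLUSIONS

For $W\le M^{\theta_R}$ and $L\ge\gamma N$, the winding number determines, up to $M^{o(1)}$, how many taps polynomial pilots can stably resolve. This range contains the worst polynomials whenever $M^R/N\le M^{\theta_R}$.

Most polynomials have larger winding number. For them we obtain stability up to $M^{\theta_R-\epsilon}$, but no matching converse. Also open are the exact threshold when $L$ is smaller than $N$ by a power, and whether $\kappa$ can be taken constant for $R\ge3$.

## 8. APPENDIX

### 8.1. Rational delays

For a reduced fraction $x=u/q$ with $q\ge1$ and $N\nmid q$, define
$$[x]=t_0uq^{-1}\bmod N,\qquad \chi_x(m)=e(-u\bar NP(m)/q),$$
where $N\bar N\equiv1\pmod q$. The map $x\mapsto[x]$ is additive. Reciprocity of modular inverses gives
$$e([x]Q(m)/N)=\chi_x(m)\,e(x\phi(m/M)).$$
In particular, $\chi_{x+y}=\chi_x\chi_y$.

Let $\beta$ have period $r$ and let $I\subset(0,1]$ be an interval. The function $e(x\phi)$ has variation $O(W|x|)$ on $[0,1]$. Comparing a Riemann sum with its integral in each class modulo $rq$ gives
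$$\frac1M\sum_{m/M\in I}\beta(m)e\Big(\frac{[x]Q(m)}N\Big)=\mathbb E(\beta\chi_x)\int_Ie(x\phi(y))\,dy+O\Big(\|\beta\|_\infty\frac{r(q+W|u|)}M\Big). \tag{3}$$

Call $t$ *major* if $t=[u/q]$ for a nonzero reduced fraction with $q+W|u|\le\frac12M^{1/2}$.

**Lemma 8.1.** *Let $t\not\equiv0$ and $H\le\frac14M^{1/2}$. If $1\le q_0\le H$ and $\|q_0t\|_Q\le H$, then $t=[u/q]$ is major, with $q+W|u|\le2H$.*

*Proof.* Since $q_0t\not\equiv0$, we have $W\le H$. Let $b_i'$ be the least absolute residue of $q_0ta_i$. For $i<R$, the integer $b_Rb_i'-b_ib_R'$ is divisible by $N$. Its modulus is at most $2H^2N^2/M^{R+1}<N$, so it vanishes.

Since $(b_i)$ is primitive, $(b_i')=u_0(b_i)$ for a nonzero integer $u_0$. Thus $q_0t\equiv u_0t_0$ and $W|u_0|=\|q_0t\|_Q\le H$. Now reduce $u_0/q_0$. ∎

### 8.2. The graph of large Gram entries

Let $n/q$ and $n'/q'$ be reduced fractions, and put $d=\gcd(q,q')$. In
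$$\frac nq-\frac{n'}{q'}=\frac{n(q'/d)-n'(q/d)}{qq'/d}, \tag{4}$$
the numerator is coprime to both $q/d$ and $q'/d$. The factor that cancels is therefore a divisor $d'$ of $d$.

**Lemma 8.2.** *Let $Y$ be a finite set of rationals with denominators at most $M$, and let $U\ge1$. The number of pairs of distinct elements of $Y$ whose difference has reduced numerator of modulus at most $U$ is $\lesssim U|Y|$.*

*Proof.* Fix $n/q\in Y$ and count its partners $n'/q'$ with $q'\le q$. There are at most $\tau(q)^2$ choices of $(d,d')$ and $2U$ choices of the reduced numerator $u$. The equation $n(q'/d)-n'(q/d)=ud'$ determines $q'/d$ modulo $q/d$. Since $1\le q'/d\le q/d$, it determines $q'$, and then $n'$. ∎

**Lemma 8.3.** *Let $0<\zeta\le1/2$, $\eta>0$ and $f:\mathbb Z_N\to\mathbb C$. Suppose that every $t\ne0$ with $|f(t)|>\eta$ has a major representation $t=[u/q]$ for which*
$$|f(t)|\lesssim\eta+(W|u|)^{-\zeta}.$$
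*If $A\subset\mathbb Z_N$ and $|A|\le S$, the off-diagonal part of $(f(a-b))_{a,b\in A}$ has operator norm*
$$\lesssim S\eta+S^{1-\zeta}W^{-\zeta}.$$

*Proof.* Put $H=\frac12M^{1/2}$. For $1\le U\le H/W$, join $a,b\in A$ when $a-b=[u/q]$ with $0<|u|\le U$ and $q\le H$. Let $T_U$ be the adjacency matrix. Bounding the row sums of $T_U^2$ shows that $\|T_U\|^2$ is at most the largest number of two-step walks from a vertex. Translate $A$ so that this vertex is $0$.

Consider the rationals $n/d$ with $|n|\le2UH$ and $1\le d\le H^2$. The map $[\,\cdot\,]$ is injective on them, because $NW\ge M^2$ and hence
$$|nd'-n'd|\le4UH^3\le M^2/(4W)<N .$$
The set $Y$ of those that map into $A$ thus has at most $S$ elements. A walk with steps $[x],[x']$ gives a pair $(x,x+x')\in Y^2$ of the kind counted in Lemma 8.2. Distinct walks give distinct pairs. Therefore $\|T_U\|\lesssim\sqrt{SU}$.

Also $\|T_U\|\le S$. Combining the two bounds,
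$$\|T_U\|\lesssim S^{1-2\zeta}(SU)^\zeta=S^{1-\zeta}U^\zeta .$$
Up to a factor $\lesssim1$, the matrix in the statement is dominated entrywise by $\eta\mathbf 1\mathbf 1^T+\sum_U(WU)^{-\zeta}T_U$. Here $U$ runs over the $O(\log M)$ values $2^{-i}H/W\ge1$ with $i\ge0$. Summing the norms proves the lemma. ∎

### 8.3. Proof of Theorem 5.1

Put $\eta=M^{-1/J+\epsilon/2}$. If $t\ne0$ and $|g(t)|>\eta$, Lemma 3.1 gives $q_0$ with
$$q_0+\|q_0t\|_Q\lesssim|g(t)|^{-R}\le M^{1/2-\epsilon}.$$
By Lemma 8.1, $t=[u/q]$ is major and $|g(t)|\lesssim(W|u|)^{-1/R}$. Since $g(0)=1$, Lemma 8.3 with $\zeta=1/R$ completes the proof. ∎

### 8.4. Proof of Theorem 5.2

For a real weight $\omega$ on $\{1,\dots,M\}$, possibly signed, put
$$g_\omega(t)=\frac1M\sum_m\omega(m)e(tQ(m)/N).$$
Suppose that every principal submatrix of $(g_\omega(\ell-\ell'))$ of order at most $2S$ is within $1/64$ of the identity in operator norm. Split $v$ into blocks $v^{(i)}$ of $S$ entries in decreasing order of modulus. Then $\sum_i\|v^{(i)}\|_2\le\|v\|_2+\|v\|_1/\sqrt S$, so
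$$\|\omega\|_\infty\|\Psi v\|_2^2\ge\frac1M\sum_m\omega(m)|\widehat v(m)|^2\ge\|v\|_2^2-\frac1{32}\Big(\|v\|_2^2+\frac{\|v\|_1^2}S\Big).$$
This gives (2) with $\kappa=2\|\omega\|_\infty$. For $R=2$, Theorem 5.1, applied with $\epsilon/4$, allows $\omega=1$.

Now let $R\ge3$. We construct a weight that removes the real and $p$-adic critical points of $P$, so that Lemma 8.3 applies with $\zeta=1/2$. Since $S\ge1$, we have $\epsilon\le\theta_R$. Put
$$\eta=M^{-\theta_R+\epsilon/2},\qquad z=\eta^{-2}.$$

**Step 1: the weight.** By equivalence of norms on polynomials, $\max|\phi'|\gg W$ and $\max|\phi''|\ll W$ on $[0,1]$. Also $\phi''$ has at most $R-2$ zeros. Hence there is an interval $I\subset(0,1]$ of length $\gg1$ on which $\phi'$ is monotone and $|\phi'|\gg W$.

For a prime $p$, let $p^*$ be the least power of $p$ that does not divide every value of $P'$ on $\mathbb Z$. The content of $P'$ divides $R!$, so the gcd of its values divides $R!(R-1)!$. Thus $p^*=p$ for $p>R$, and $d^*=\prod_{p\mid d}p^*\asymp d$ for squarefree $d$.

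Let $\rho_p$ be the density of the integers $m$ with $p^*\mid P'(m)$. Then $\rho_p\ll1/p$ and $1-\rho_p\gg1$. With $d$ always squarefree in this proof, define
$$\beta_p(m)=\frac{\mathbf 1[p^*\nmid P'(m)]}{1-\rho_p}-1,\qquad \beta_d=\prod_{p\mid d}\beta_p,\qquad \Lambda=\sum_{d\le z}\beta_d,$$
and set $\omega(m)=|I|^{-1}\mathbf 1[m/M\in I]\,\Lambda(m)$. We have $\mathbb E\beta_p=0$, $\mathbb E|\beta_p|\ll1/p$ and $\mathbb E\Lambda=1$. Expanding the products gives
$$\Lambda(m)=\sum_{d\le z}c_d\,\mathbf 1[d^*\mid P'(m)],\qquad |c_d|\le\prod_{p\le z}(1-\rho_p)^{-2}\lesssim1. \tag{5}$$
On the support of $\omega$ we have $0<|P'(m)|\le M^{O(1)}$. The divisor bound therefore gives $\|\omega\|_\infty\lesssim1$.

**Step 2: large values are major.** Suppose that $t\ne0$ and $|g_\omega(t)|>\eta$. For each $d$, the condition in (5) selects $\lesssim1$ classes modulo $d^*$. Each class meets $MI$ in a progression $m_0+d^*n$, $1\le n\le n_0$, with $n_0\asymp M/d$ and $|m_0|\le M$. Since $\sum_{d\le z}1/d\lesssim1$, the sum of $e(tQ(m)/N)$ over one such progression has modulus $\gtrsim\eta n_0$.

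Because $J+2\le2R^2$, we have $\eta^Jn_0\gg\eta^{J+2}M\ge M^\epsilon$, so Lemma 3.1 applies. It gives $q_1\lesssim\eta^{-R}$ such that, up to a constant term,
$$q_1tQ(m_0+d^*n)/N=Z(n)+\sum_{i=1}^R\xi_in^i,\qquad Z\in\mathbb Z[n],\quad |\xi_i|\lesssim\eta^{-R}n_0^{-i}.$$
Substitute $n=(m-m_0)/d^*$ and multiply by $(d^*)^R$. The first term becomes an integer polynomial in $m$. In the second, the coefficient of $m^i$ is $\lesssim z^R\eta^{-R}M^{-i}$. Thus $q_0=q_1(d^*)^R$ satisfies
$$q_0+\|q_0t\|_Q\lesssim\eta^{-3R}\le M^{1/2-\epsilon},$$
where the last inequality uses $R\ge3$. By Lemma 8.1, $t=[x]$ is major, with $x=u/q$ and $q+W|u|\lesssim\eta^{-3R}$.

Apply (3) to each $\beta_d$. The total error is $\lesssim z^2\eta^{-3R}/M$. This is $O(\eta)$, because $(3R+5)\theta_R<1$. Hence
$$g_\omega(t)=\mathbb E(\Lambda\chi_x)\,|I|^{-1}\int_Ie(x\phi(y))\,dy+O(\eta). \tag{6}$$
The same calculation at $x=0$ gives $g_\omega(0)=1+O(\eta)$.

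**Step 3: the arithmetic factor.** By the Chinese remainder theorem, $\chi_x=\prod_{p^k\|q}\chi^{(p)}$, where $\chi^{(p)}(m)=e(n_pP(m)/p^k)$ and $p\nmid n_p$. We claim that
$$\big|\mathbb E\big((1+\beta_p)\chi^{(p)}\big)\big|\ll p^{-k/2}. \tag{7}$$

Write $p^*=p^l$. If $k\ge2l$, the shift $m\mapsto m+ip^{k-l}$ fixes $1+\beta_p$ and multiplies $\chi^{(p)}(m)$ by $e(in_pP'(m)/p^l)$. Since $p^l\nmid P'(m)$ on the support of $1+\beta_p$, averaging over $i$ shows that the mean vanishes.

If $k<2l$ and $p\le R$, then $p^k\ll1$ and (7) is trivial. In the remaining case $p>R$ and $k=1$. The polynomial $P$ is nonconstant modulo $p$, so (7) follows from Weil's bound and $\mathbb E|\beta_p|\ll1/p$. This proves the claim. It follows also that $\mathbb E\chi^{(p)}$ and $\mathbb E(\beta_p\chi^{(p)})$ are both $O(p^{-1/2})$.

Now $\mathbb E(\beta_d\chi_x)=0$ unless $d\mid q$. Let $\operatorname{rad}q$ be the product of the primes dividing $q$.

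- If $\operatorname{rad}q\le z$, then $\mathbb E(\Lambda\chi_x)$ is the product of the means in (7), and is $\lesssim q^{-1/2}$.
- Otherwise it is a sum of at most $\tau(q)$ terms, each of modulus $\lesssim(\operatorname{rad}q)^{-1/2}\le\eta$.

**Step 4: conclusion.** By the first derivative test, the integral in (6) is
$$\ll\min\{1,q/(W|u|)\}\le\big(q/(W|u|)\big)^{1/2}.$$
With Step 3, this gives $|g_\omega(t)|\lesssim\eta+(W|u|)^{-1/2}$. By Lemma 8.3, every principal submatrix of order at most $2S$ differs from the identity by
$$\lesssim S\eta+\sqrt{S/W}\le2M^{-\epsilon/2}.$$
The difference is therefore below $1/64$ for large $M$. ∎

### 8.5. Proof of Theorem 5.3

We need many fractions $x$ with very small numerator for which $s(x)=\mathbb E\chi_x$ is as large as Weil's bound allows. They will come from the following lemma.

**Lemma 8.4.** *Fix $r\ge1$. Let $p\equiv1\pmod R$ be a prime with $p>r$ and $p\nmid b_R$. Define*
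$$F_p(a)=p\,|\mathbb E\,e(aP(m)/p)|^2\quad(a\in\mathbb F_p^\times),\qquad F_p(0)=0 .$$
*Then $0\le F_p\le R^2$, $\ \mathbb EF_p\ge1/R$, and $\|F_p-\mathbb EF_p\|_{\mathcal U^r}\ll_{R,r}p^{-2^{-r}}$.*

*Proof.* The first assertion follows from Weil's bound.

For the second we use the power sums in Hermite's criterion. Put $n(y)=\#\{m\in\mathbb F_p:P(m)=y\}-1$. Parseval's identity gives $\mathbb EF_p=p^{-1}\sum_yn(y)^2$. Let $l=(p-1)/R$. In $\mathbb F_p$, the quantity
$$\sum_yn(y)y^i=\sum_mP(m)^i-\sum_yy^i$$
vanishes for $0\le i<l$ and equals $-b_R^l\ne0$ for $i=l$. By Vandermonde's determinant, $n$ is nonzero at no fewer than $l+1\ge p/R$ points.

For the third assertion, let $\mathcal K$ be the normalized Fourier transform of the tame sheaf $\mathcal G=P_*\overline{\mathbb Q}_\ell/\overline{\mathbb Q}_\ell$. We use these standard facts from [14, Ch. 7]; see also [15, §5] and [12, §3].

- On $\mathbb G_m$, the sheaf $\mathcal K$ is lisse of rank $R-1$ and pure of weight $0$, hence geometrically semisimple.
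- The sheaf $\operatorname{End}\mathcal K$ has trace function $F_p$ on $\mathbb F_p^\times$ and conductor $O_R(1)$.
- Inertia at $0$ acts on $\mathcal K$ through $R-1$ distinct characters. Indeed, $P$ is totally and tamely ramified over $\infty$, so inertia there acts on $\mathcal G$ through the nontrivial characters of order dividing $R$. Laumon's local Fourier transform carries these to their inverses at $0$ [14, §§7.4–7.5].

Suppose that $\operatorname{End}\mathcal K$ geometrically contains $\mathcal L_{\psi(f)}$, with $\psi$ nontrivial and $1\le\deg f<r$. Then $\mathcal K_1\otimes\mathcal L_{\psi(f)}\cong\mathcal K_2$ for two geometrically irreducible constituents of $\mathcal K$. Since $\mathcal L_{\psi(f)}$ is unramified at $0$, these constituents have the same inertia characters there, so they coincide. Taking determinants shows that $\mathcal L_{\psi(jf)}$ is geometrically trivial, where $j=\operatorname{rank}\mathcal K_1<p$. This is impossible, as its Swan conductor at $\infty$ is $\deg f$.

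The arithmetic semisimplification of $\operatorname{End}\mathcal K$ is thus the sum of a geometrically trivial sheaf, with constant trace $C$, and a sheaf whose middle extension satisfies Lemma 3.2. A bounded change at the single point $0$ has $\mathcal U^r$ norm $O(p^{-2^{-r}})$. Hence $\|F_p-C\|_{\mathcal U^r}\ll p^{-2^{-r}}$. Finally, $|\mathbb EF_p-C|\le\|F_p-C\|_{\mathcal U^r}$. ∎

**Step 1: parameters.** Put
$$k=4+\lceil21/\epsilon\rceil,\qquad X=(WM^{\epsilon/2})^{1/(k-4)},\qquad U=\lfloor X^3\rfloor .$$
Then $M^{\epsilon/(2k)}\le X\le M^{\epsilon/21}$, and the hypotheses give
$$WU\le X^{k-1},\qquad X^{k+3}\le WM^{5\epsilon/6},\qquad X^{3k+1}\le M. \tag{8}$$
Let $\mathcal D$ be the set of products of $k$ distinct primes $p\in(X,2X]$ with $p\equiv1\pmod R$ and $p\nmid b_R$. Since $|b_R|\le W\le X^k$, the last condition excludes at most $k$ primes. The prime number theorem for progressions gives $|\mathcal D|\gg(X/\log X)^k$. Define
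$$\mathcal X=\big\{u/q:\ q\in\mathcal D,\ 1\le u\le U,\ \gcd(u,q)=1,\ \|[u/q]/N\|_{\mathbb T}\le\gamma/3\big\},$$
$$\Sigma=\sum_{x\in\mathcal X}|s(x)|^2 .$$

**Step 2: $\Sigma$ is large.** Fix $q=p_1\cdots p_k\in\mathcal D$. For bounded functions $f_i$ of period $p_i$, and uniformly in $\xi\in\mathbb R$,
$$\Big|\frac1U\sum_{u\le U}e(\xi u)\prod_{i=1}^kf_i(u)\Big|\ll\|f_1\|_{\mathcal U^{k-1}}+\frac1X. \tag{9}$$
To see this, replace $u$ by $u+\sum_{i\ge2}p_ih_i$ and average over $0\le h_i<p_1$. The cost is $O(X^2/U)$. For fixed $u$ and $i\ge2$, the factor $f_i$ does not depend on $h_i$. The exponential is a product of functions of single variables $h_i$, and there are at least two such variables. One application of Cauchy–Schwarz in each $h_i$ therefore removes every factor except $f_1$. Since each $p_ih_i$ is uniform modulo $p_1$, the resulting bound is $O(\|f_1\|_{\mathcal U^{k-1}})$.

By the Chinese remainder theorem there are $c_i\not\equiv0\pmod{p_i}$ such that
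$$F(u):=\prod_iF_{p_i}(c_iu)=q\,|s(u/q)|^2\,\mathbf 1[\gcd(u,q)=1].$$
Gowers norms are invariant under dilation. Lemma 8.4 and (9) thus allow us to replace the factors of $F$ by their means, one at a time, with error $o(1)$ uniformly in $\xi$ and $q$.

The function $T(y)=\max\{0,1-3\|y\|_{\mathbb T}/\gamma\}$ has an absolutely convergent Fourier series. Taking $\xi=[1/q]/N$ and expanding $T$, we obtain
$$\frac1U\sum_{u\le U}T(\xi u)F(u)=\Big(\prod_i\mathbb EF_{p_i}\Big)\frac1U\sum_{u\le U}T(\xi u)+o(1).$$
By the pigeonhole principle, $\gg U$ of the points $\xi u$ lie in one arc of length $\gamma/6$. Taking differences gives $\gg U$ values $1\le u\le U$ with $T(\xi u)\ge1/2$. The displayed average is therefore $\gg1$. Summing over $q\in\mathcal D$ yields
$$\Sigma\gg U/(\log X)^k. \tag{10}$$

**Step 3: the vector.** By (8), $U(2X)^k<N$, so the residues $[x]$, $x\in\mathcal X$, are distinct and nonzero. Define $v$ on $\mathbb Z_N$ by
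$$v_0=1,\qquad v_{-[x]}=-\overline{s(x)}/\Sigma\quad(x\in\mathcal X),$$
and by zero elsewhere. Its support has size at most $1+U(2X)^k\le WM^\epsilon$. The entries other than $v_0$ have energy $1/\Sigma$.

A cyclic shift by $\lceil\gamma N/3\rceil$ moves the support into $\{0,\dots,L-1\}$ without changing (1). For the shifted vector,
$$\|\Psi v\|_2^2=1-\frac2\Sigma\operatorname{Re}\sum_x\overline{s(x)}\,g([x])+\frac1{\Sigma^2}\sum_{x,y}\overline{s(x)}s(y)\,g([x-y]). \tag{11}$$

Put $\mathcal I(x)=\int_0^1e(x\phi(y))\,dy$. By (3), each $g([x])$ in (11) equals $s(x)\mathcal I(x)+O(X^{2k}/M)$, and the same holds for $x-y$. By Cauchy–Schwarz and (10),
$$\|v\|_1^2\ll1+|\mathcal X|/\Sigma\ll(X\log X)^k .$$
By (8), these errors therefore contribute $O((\log X)^k/X)$ in total.

Also by (8), $\mathcal I(x)=1+O(1/X)$ on $\mathcal X$. The middle term of (11) thus contributes $-2+O(1/X)$. If $x$ and $y$ have coprime denominators, then $s(x-y)=s(x)\overline{s(y)}$. Since $|\mathcal I|\le1$, such pairs contribute at most $1$ in modulus to the last term.

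**Step 4: common factors.** It remains to treat $x=u/q$ and $y=u'/q'$ with $d=\gcd(q,q')>1$, and hence $d>X$. By (4), $x-y$ has denominator $qq'/(dd')$ for some $d'\mid d$. This denominator is squarefree with at most $2k$ prime factors. Weil's bound gives
$$|s(x)s(y)s(x-y)|\ll(dd')^{1/2}X^{-2k}.$$
For fixed $d,d'$ there are $O(X^{2k}/d^2)$ pairs $(q,q')$. For each of them, $u$ determines $u'$ modulo $d'$, so there are at most $U(1+U/d')$ pairs $(u,u')$. Each $d$ has at most $2^k$ divisors. These pairs therefore contribute
$$\ll\frac1{\Sigma^2}\sum_{X<d\le(2X)^k}\Big(\frac Ud+\frac{U^2}{d^{3/2}}\Big)\ll X^{-1/2}(\log X)^{2k}.$$

Adding the contributions gives $\|\Psi v\|_2^2\ll X^{-1/2}(\log X)^{2k}$. For large $M$, both $\|\Psi v\|_2^2$ and $1/\Sigma$ are at most $X^{-1/3}$. The theorem follows with $c=\epsilon/(6k)$. ∎
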